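# Interpolating Noisy Data with Orthonormal Dyadic Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coiflet estimator of Antoniadis (1994) treats $2^n$ equispaced observations as scaling coefficients. We ask whether this identification can be exact for a continuous, compactly supported, orthonormal dyadic scaling function. On the integer grid this is known to be impossible. We show that it is possible on a shifted grid. An explicit filter with four coefficients gives an orthonormal scaling function with $\phi(k+2/3)=\delta_k$ and Hölder exponent $0.626\ldots$, the first member of an infinite family. These wavelets have one vanishing moment. To reach higher orders we let two finite orthonormal filters alternate in the pyramid algorithm. Every filter that satisfies an explicit bound, in particular every Daubechies filter of order at least two, has a partner of the same order that makes the identification exact. Any finite smoothness can be obtained in this way. In both constructions the wavelet smoother is exactly a least-squares estimator.

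*Key words and phrases:* Cardinal scaling function, coiflets, least squares, nonparametric regression, sampling theorem, spectral factorization.

## 1. Introduction

This paper studies when the fast wavelet transform may be applied to raw observations with no approximation at all.

Consider the regression model

$$Y_k=g(x_k)+\epsilon_k,\qquad x_k=\frac{k+\tau}{N},\quad 0\le k\le N-1,\quad N=2^n, \tag{1.1}$$

where $0\le\tau<1$ and the errors are independent with mean 0 and variance $\sigma^2$. For $\tau=0$, Antoniadis (1994) forms

$$\hat f_n=N^{-1/2}\sum_{k=0}^{N-1}Y_k\,\phi_{n,k} \tag{1.2}$$

from a coiflet $\phi$ and smooths it by orthogonal projection on a coarser space. He describes $\hat f_n$ as fitting the data perfectly. Taken literally, this requires $\phi$ to be *cardinal at offset $\tau$*:

$$\phi(\tau+k)=\delta_k,\qquad k\in\mathbb Z, \tag{1.3}$$

where $\delta_0=1$ and $\delta_k=0$ otherwise. Coiflets satisfy (1.3) only approximately. Can the description be made literally true?

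Xia and Zhang (1993) proved that the Haar function is the only compactly supported orthonormal dyadic scaling function that is cardinal at offset 0. Later work has therefore given up one of the requirements. Xia and Zhang allow infinite filters. Selesnick (1999) uses multiwavelets. Bi, Dai and Sun (1999) and Ji and Shen (1999) give examples with dilation factors greater than two.

In (1.1), however, the offset is free, because the basis can be translated relative to the design. Shifted sampling in wavelet spaces goes back to Janssen (1993), and Daubechies' four-coefficient function is known to be numerically close to cardinal on a shifted grid (see Sweldens and Piessens (1993)). The closest work to ours is Han (2024). He characterizes the refinable functions that are cardinal at a rational offset and gives dyadic examples with offsets $1/3$ and $1/7$. He also studies subdivision schemes that use several masks periodically. Orthonormality is not required there.

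We show that both devices are compatible with orthonormality and compact support. With one filter, the conclusion of the Xia–Zhang theorem fails at offset $2/3$, for a function that is smoother than the Daubechies function with the same support. With two alternating filters, exact interpolation is possible at every order and every finite smoothness, and one of the filters can be prescribed.

Section 2 fixes the notation. Section 3 states the results and their consequences for regression. Section 4 gives numerical values, and Section 5 discusses what remains open. All proofs are in Section 6.

## 2. A Short Review of Filters

We refer to Daubechies (1992) for the standard facts in this section. A *filter* is a real Laurent polynomial $H(z)=\frac12\sum_k c_kz^k$ such that

$$H(1)=1,\qquad |H(z)|^2+|H(-z)|^2=1\quad\text{on }\mathbb T=\{|z|=1\}. \tag{2.1}$$

It has *order $L$* if $(1+z)^L$ divides $H$. This corresponds to $L$ vanishing moments of the wavelet, and every filter has order 1. It is a *coiflet filter* of order $L$ if $(1-z)^L$ also divides $H-1$. We put

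$$B_L(H)=\sup_{z\in\mathbb T\setminus\{-1\}}\frac{|H(z)|}{|(1+z)/2|^{L}}.$$

The Daubechies filters of order $L\ge2$, with any real choice of spectral factor, satisfy

$$B_L(H)^2=\binom{2L-1}{L}<4^{L-1}. \tag{2.2}$$

Let $H$ and $G$ be filters with coefficients $c_k$ and $c_k'$, and set $M(z)=H(z^2)G(z)$. The Fourier transforms

$$\hat\phi_0(\xi)=\prod_{j\ge1}M(e^{-i\xi/4^j}),\qquad \hat\phi_1(\xi)=G(e^{-i\xi/2})\,\hat\phi_0(\xi/2)$$

define real, compactly supported distributions with

$$\phi_0(x)=\sum_k c_k\,\phi_1(2x-k),\qquad \phi_1(x)=\sum_k c_k'\,\phi_0(2x-k). \tag{2.3}$$

When $G=H$, both equal the usual scaling function $\phi$ of $H$.

We call the pair $(H,G)$ *exact at offset $\tau$* if $\phi_0$ is continuous, has orthonormal integer translates, and satisfies (1.3). By (2.1) and (2.3), $\phi_1$ is then also continuous with orthonormal translates. A single filter $H$ is called exact if $(H,H)$ is.

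Fix an exact pair and $N=2^n$. For $0\le j\le n$ and $0\le k<2^j$, let $\phi_{j,k}$ be the 1-periodization of $2^{j/2}\phi_i(2^jx-k)$, where $i\in\{0,1\}$ has the parity of $n-j$. For each $j$ these functions form an orthonormal basis of a space $V_j\subset L^2[0,1]$, and

$$V_0\subset V_1\subset\cdots\subset V_n .$$

We write $P_j$ for the orthogonal projection on $V_j$. The estimator of Antoniadis, in its periodized form, is $\hat g_j=P_j\hat f_n$.

## 3. Exact Interpolation and Curve Estimation

For $0<\rho<1$ put

$$a=\frac{1-\rho}{1+\rho^2},\qquad b=\rho a,\qquad s=\frac{2\rho}{1+\rho^2},$$

$$(c_0,c_1,c_2,c_3)=(a,\ 1+b,\ 1-a,\ -b). \tag{3.1}$$

This is an arc of the classical family of four-coefficient filters. The Daubechies filter corresponds to $\rho=2-\sqrt3$.

**Theorem 3.1.**

(a) *For every integer $p\ge2$, the equation $s^p=\rho$ has exactly one solution $\rho_p\in(0,1)$. The corresponding filter (3.1) is exact at offset*
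$$\tau_p=1-\frac1{2^p-1}.$$

(b) *For $p=2$, the number $s$ is the real root of $s^3+s^2+s=1$, and*
$$(c_0,c_1,c_2,c_3)=\frac{1}{1+s}\,\bigl(1,\ s^{-1},\ s,\ -s^2\bigr). \tag{3.2}$$
*The scaling function is Hölder continuous with exponent $\log_2(1+s)=0.626\ldots$, and with no larger exponent.*

(c) *Up to shift and reversal, (3.2) is the only filter supported on four consecutive integers that is exact at an offset in $\frac13\mathbb Z$.*

For comparison, the four-coefficient Daubechies function has Hölder exponent $0.550\ldots$. Theorem 3.1 gives a sampling theorem of Shannon type with a continuous kernel supported in $[0,3]$. If $\phi$ is the scaling function of (3.2), then every $f$ in the closed span of its translates in $L^2(\mathbb R)$ satisfies

$$f(x)=\sum_k f(k+\tfrac23)\,\phi(x-k),\qquad \int f^2=\sum_k f(k+\tfrac23)^2 .$$

The filters of Theorem 3.1 have order 1 only. The next result reaches all orders, and it does so on the unshifted design.

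**Theorem 3.2.** *Let $H$ be a filter of order $L$, and let $r\ge0$ be an integer such that*

$$B_L(H)<2^{\,3L/2-2r-2}. \tag{3.3}$$

*Then there is a filter $G$ of order $L$ such that $(H,G)$ is exact at offset $0$ and $\phi_0,\phi_1\in C^r(\mathbb R)$. If $H$ is a coiflet filter of order $L$, so is $G$. Condition (3.3) holds for every Daubechies filter of order $L\ge4r+2$.*

Two features of these theorems cannot be improved. Three is the smallest possible denominator of an offset for a single filter. Also, for $L\ge2$, interpolation on the dyadic grids cannot hold at two consecutive levels.

**Proposition 3.1.**

(a) *No single filter is exact at an offset in $\frac12\mathbb Z$.*

(b) *If $\phi_0$ and $\phi_1$ in (2.3) are continuous and both cardinal at offset $0$, then $H(z)=(1+z^k)/2$ with $k$ odd. In particular, $H$ does not have order 2.*

This proposition is essentially known. The integer case of (a) is the theorem of Xia and Zhang (1993), and (b) is their argument. For half-integer offsets, compare Romani and Viscardi (2020).

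We return to model (1.1). Call $g$ *$m$-smooth* if its derivative of order $\lceil m\rceil-1$ exists and is Hölder continuous with exponent $m-\lceil m\rceil+1$.

**Theorem 3.3.** *Let $H$ and $G$ have order $L$, and let $(H,G)$ be exact at the offset $\tau$ of the design. Then the following hold for all $0\le j\le n$.*

(a) *$\hat f_n(x_k)=Y_k$ for all $k$, and $\int_0^1f^2=N^{-1}\sum_kf(x_k)^2$ for all $f\in V_n$.*

(b) *$\hat g_j$ is the unique minimizer of $\sum_k(Y_k-f(x_k))^2$ over $f\in V_j$.*

(c) *If $g$ is 1-periodic and $m$-smooth with $0<m\le L$, then*
$$\mathbb E\int_0^1(\hat g_j-g)^2\le\sigma^2\,2^{j-n}+C\,2^{-2jm},$$
*where the first term is exactly the integrated variance and $C$ does not depend on $j$ or $n$.*

Taking $2^j$ of order $N^{1/(2m+1)}$ gives the optimal rate $N^{-2m/(2m+1)}$ of Stone (1982). By (b), the finite-sample theory of the linear model applies to the fitted curve itself. For example, if $g\in V_j$, then $\hat g_j(t)$ is the best linear unbiased estimator of $g(t)$ at every $t$.

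## 4. Numerical Aspects and Examples

### 4.1. The algorithm

The usual periodic pyramid is applied to the data, the details at levels $j,\dots,n-1$ are set to zero, and the pyramid is inverted. With a pair of filters, the first step uses $G$, the second uses $H$, and so on. The cost is $\mathcal O(N)$. For an exact pair the output is precisely the vector $(\hat g_j(x_k))_k$, so no filtering is needed before or after the transform.

### 4.2. Examples

The first two filters of Theorem 3.1 are listed below, with the Daubechies filter for comparison.

| Filter | Offset | $c_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|
| $p=2$ | $2/3$ | 0.64780 | 1.19149 | 0.35220 | −0.19149 |
| $p=3$ | $6/7$ | 0.41594 | 1.20209 | 0.58406 | −0.20209 |
| Daubechies | | 0.68301 | 1.18301 | 0.31699 | −0.18301 |

Antoniadis used the coiflet filter of order 6 with 18 coefficients (Daubechies (1992), Table 8.1). Dividing the tabulated $H$ by $((1+z)/2)^6$ leaves twelve coefficients, which to two decimals are

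$$-0.17,\ 1.38,\ -4.66,\ 7.67,\ -3.97,\ 0.63,\ 0.16,\ 0.01,\ -0.06,\ 0.01,\ 0.01,\ 0.00 .$$

The sum of their absolute values bounds $B_6(H)$ and is below 19. Condition (3.3) with $r=1$ asks only for $B_6(H)<32$. That filter therefore has a coiflet partner of order 6 with which the estimator is continuously differentiable and exactly least squares.

## 5. Discussion and Open Questions

We have not decided whether a *single* filter of order at least 2 can be exact at some offset. Filters with $2d$ coefficients form a family with $d-1$ parameters, whereas (1.3) typically imposes about $2d-2$ conditions. This suggests that long exact filters are rare, but a count of this kind is not a proof.

The partner in Theorem 3.2 comes from an approximation argument and a fixed point. We give no bound on its length, and short explicit partners would be needed in practice. Finally, the risk bound in Theorem 3.3 concerns periodic regression functions. We have not constructed exact boundary-corrected bases.

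## 6. Proofs of the Results

**Proof of Theorem 3.1.** We first construct the scaling function for every $\rho\in(0,1)$ by the matrix method of Daubechies and Lagarias (1992). For continuity in this family see also Colella and Heil (1992). From the definitions,

$$a-b=a^2+b^2=1-s,\qquad 0<a+b<1,\qquad 0<s<1. \tag{6.1}$$

Thus $c_0+c_2=c_1+c_3=1$ and $c_0c_2+c_1c_3=0$, and these relations give (2.1).

Define affine maps of $\mathbb R^2$ by

$$S_0(u,v)=\bigl(au,\ b(u-1)+sv\bigr),\qquad S_1(u,v)=\bigl(a+su-av,\ -bv\bigr).$$

Both contract the norm $|u|+|v|$ by the factor $\max(a+b,s)<1$. Their fixed points are

$$\omega_0=\Bigl(0,\frac{-b}{1-s}\Bigr),\qquad \omega_1=\Bigl(\frac a{1-s},0\Bigr),$$

and (6.1) gives $S_0\omega_1=S_1\omega_0=(a^2,b^2)/(1-s)$. Apply the contraction principle on the space of continuous paths from $\omega_0$ to $\omega_1$. It gives a unique such path $\Gamma=(u,v):[0,1]\to\mathbb R^2$ with

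$$\Gamma\Bigl(\frac{x+d}2\Bigr)=S_d\,\Gamma(x),\qquad d=0,1. \tag{6.2}$$

For $0\le x\le1$ set

$$\phi(x)=u(x),\qquad \phi(x+1)=1-u(x)-v(x),\qquad \phi(x+2)=v(x),$$

and let $\phi=0$ outside $[0,3]$. By (6.1) the pieces agree at the integers, so $\phi$ is continuous. Its translates sum to 1, so its integral is 1. The equations (6.2) say that $\phi(x)=\sum_kc_k\phi(2x-k)$ on $[0,1]\cup[2,3]$. This equation also holds on $[1,2]$, because both sides are supported in $[0,3]$ and have translates summing to 1. Hence $\phi$ is the scaling function of (3.1).

Next,
$$2H(z)=(1+z)(a+sz-bz^2).$$
The quadratic factor has real roots and equals 1 at $z=1$, so $H$ vanishes on $\mathbb T$ only at $-1$. A filter with $H(e^{i\xi})\neq0$ for $|\xi|\le\pi/2$ has a scaling function with orthonormal translates (Daubechies (1992), Section 6.3). The translates of $\phi$ are therefore orthonormal.

(a) On $(0,1)$ the function $s^p/\rho=2^p\rho^{p-1}(1+\rho^2)^{-p}$ increases from 0 until $\rho^2=(p-1)/(p+1)$ and then decreases to 1. So it equals 1 exactly once.

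Put $u_*=a/(1-s)=1/(1-\rho)$. The map $S_1$ preserves the line $v=0$, on which it multiplies $u_*-u$ by $s$. Also $S_0(1,0)=(a,0)$ and $u_*-a=su_*$. Hence

$$S_1^{p-1}S_0(1,0)=\Bigl(\frac{1-s^p}{1-\rho},\,0\Bigr).$$

For $\rho=\rho_p$, the point $(1,0)$ is thus the unique fixed point of the contraction $S_1^{p-1}S_0$. Since $\tau_p=1-2^{1-p}(1-\tau_p/2)$, equation (6.2) shows that $\Gamma(\tau_p)$ is a fixed point of the same map. So $\Gamma(\tau_p)=(1,0)$, which is (1.3).

The factorization of $H$ shows that order 2 would require $s=1/2$, that is $\rho=2-\sqrt3$. This is incompatible with $\rho=s^p$.

(b) Substituting $\rho=s^2$ in the definition of $s$ gives $1+s^4=2s$. Division by $s-1$ gives $s^3+s^2+s=1$. Then $a=(1-s)/(1-\rho)=1/(1+s)$, and (3.2) follows. The linear parts of $S_0$ and $S_1$ are $aA_0$ and $aA_1$, where

$$A_0=\begin{pmatrix}1&0\\ s^2&1-s^3\end{pmatrix},\qquad A_1=\begin{pmatrix}1-s^3&-1\\0&-s^2\end{pmatrix}.$$

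For $e=(1,s^{-1})^T$ and $f=(1,s)^T$, the cubic equation gives

$$A_0e=e,\qquad A_0f=s^3e+(1-s^3)f,$$
$$A_1e=-f,\qquad A_1f=(s^2-s)e+sf .$$

Since $2s-s^2<1$, both matrices have norm at most 1 for the $\ell^1$ norm in the basis $(e,f)$. By (6.2), the oscillation of $\Gamma$ on a dyadic interval of length $2^{-k}$ is $\mathcal O(a^k)$. This is Hölder continuity with exponent $\log_2(1/a)$. No larger exponent is possible, because $\phi(0)=0$ and $\phi(2^{-k})=a^ku_*$.

(c) Shift the filter so that it is supported in $\{0,1,2,3\}$ with $c_0\ne0$. By (2.1), $c_0+c_2=c_1+c_3=1$ and $c_0c_2+c_1c_3=0$. If $c_3=0$ we obtain the Haar filter, whose scaling function is discontinuous. So $c_3\neq0$.

The offset lies in $(0,3)$, and it is not an integer by Proposition 3.1(a). After a reversal we may assume $\tau\in\{1/3,2/3,4/3\}$. The two-scale equation and (1.3) give $\phi((\tau+k)/2)=c_k$. A second use of the two-scale equation gives

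$$\phi(7/3)=c_3^2\ \text{ if }\tau=1/3,\qquad \phi(1/3)=c_0^2\ \text{ if }\tau=4/3 .$$

Both contradict (1.3). So $\tau=2/3$, and in the same way $0=\phi(5/3)=c_2^2+c_0c_3$.

Put $\rho=-c_3/c_0\neq0$. The three relations above force the formulas (3.1), and $c_2^2+c_0c_3=0$ becomes $\rho^3+\rho^2+3\rho=1$. This equation has only one real root, which by (a) must be $\rho_2$. ∎

The proof of Theorem 3.2 first solves the problem with smooth functions and then replaces them by polynomials. The difficulty is that one component of $G$ is a spectral factor determined, up to finitely many choices and a shift, by the other. The next lemma gains control of its phase by creating zeros off the unit circle. For related work on filters with prescribed zeros, and on topological methods for preserving moment conditions under approximation, see Lawton and Micchelli (1997) and Lawton (2004).

Let $\mathcal R$ be the set of $C^\infty$ functions on $\mathbb T$ with real Fourier coefficients. Put $f^*(w)=f(1/w)$, so that $f^*=\bar f$ on $\mathbb T$ for $f\in\mathcal R$. Write $f_1\equiv f_2$ if $f_1-f_2=\mathcal O(|w-1|^L)$ as $w\to1$. For $f\in\mathcal R$, let $Jf$ be the real polynomial of degree less than $L$ with $Jf\equiv f$. The map $J$ is linear and continuous for the $C^L$ norm. If $f_\nu$ are the Fourier partial sums of $f$, then

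$$f_\nu+J(f-f_\nu)\equiv f\qquad\text{and}\qquad f_\nu+J(f-f_\nu)\to f\ \text{ in }C^\infty. \tag{6.3}$$

**Lemma 6.1.** *Let $A$ and $Q\ne0$ be real Laurent polynomials, let $h_0\in\mathcal R$, and let $\vartheta$ be a smooth, odd, $2\pi$-periodic real function. Suppose that*
$$E_0(w)=A(w)+Q(w)h_0(w^2)$$
*satisfies $E_0(1)=1$ and $|E_0|^2<2$ on $\mathbb T$. Put*
$$O_0(e^{i\theta})=\bigl(2-|E_0(e^{i\theta})|^2\bigr)^{1/2}e^{i\vartheta(\theta)}.$$
*Then there are real Laurent polynomials $h$ and $O$ such that, with $E(w)=A(w)+Q(w)h(w^2)$,*
$$|E|^2+|O|^2=2\ \text{ on }\mathbb T,\qquad E\equiv E_0,\qquad O\equiv O_0 .$$
*Moreover, $(E,O)$ can be taken arbitrarily close to $(E_0,O_0)$ in $C^L(\mathbb T)$.*

**Proof.** *Step 1: reduction.* Replace $h_0$ by an approximation of the form (6.3) and keep $\vartheta$. This changes $E_0$ and $O_0$ arbitrarily little and preserves their classes under $\equiv$. We may therefore assume that $h_0$, and hence $E_0$, is a Laurent polynomial.

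Let $E$ be any real Laurent polynomial with $|E|^2<2$ on $\mathbb T$. The Fejér–Riesz theorem gives a unique real polynomial $F[E]$, positive at 0 and without zeros in the closed unit disc, such that
$$F[E]\,F[E]^*=2-EE^* .$$
If $\ell_k$ are the Fourier coefficients of $\log(2-|E|^2)$, then
$$F[E](w)=\exp\Bigl(\tfrac12\ell_0+\sum_{k\ge1}\ell_kw^k\Bigr),\qquad |w|\le 1. \tag{6.4}$$
In particular, $E\mapsto F[E]$ is continuous for the $C^\infty$ topology. Put $F_0=F[E_0]$.

*Step 2: a rational phase.* By (6.4), the function $O_0/F_0$ is unimodular with a smooth, odd, periodic phase. Expanding this phase in a sine series gives
$$O_0/F_0=(e^{\Sigma})^*/e^{\Sigma},$$
where $\Sigma\in\mathcal R$ contains only positive powers of $w$. Apply (6.3) to $e^\Sigma$. We obtain a real polynomial $T$, without zeros in the closed disc by the maximum principle, such that

$$F_0T^*/T\equiv O_0 \tag{6.5}$$

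and $F_0T^*/T$ is as close to $O_0$ in $C^L$ as we wish.

Replacing $T$ by $T+t(w-1)^L$, for small real $t$, preserves these properties. We choose $t$ so that the new $T$ also satisfies:

- its degree $d$ is at least $L$;
- its zeros are simple and have distinct squares;
- $Q(\alpha)E_0(1/\alpha)\ne0$ at each zero $\alpha$.

To see that this is possible, let $R=T/(w-1)^L$ be formed from the original $T$. The new zeros are the solutions of $R(w)=-t$. It suffices that $-t$ avoid the values of $R$ at infinity and at the zeros of
$$R'(w),\qquad R(w)-R(-w),\qquad Q(w)E_0(1/w).$$
None of these rational functions vanishes identically. For the first two, this is because $R$ has a pole at 1 and none at $-1$. So only finitely many $t$ are excluded.

Let $\mathcal B$ be a closed ball about 0 in the space of real polynomials of degree less than $L$, and put $T_\lambda=T+\lambda$ for $\lambda\in\mathcal B$. Choose the radius so small that every $T_\lambda$ has the three listed properties and no zeros in the closed disc, and that $F_0T_\lambda^*/T_\lambda$ stays close to $O_0$.

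*Step 3: creating the zeros.* Put
$$D_\lambda(w)=(1-w^2)^L\,T_\lambda(1/w)\,T_\lambda(-1/w).$$
This Laurent polynomial is even. If $T_\lambda(\alpha)=0$, then $D_\lambda(1/\alpha)=0$, while $D_\lambda(\alpha)\ne0$ because $|\alpha|>1$. For a positive integer $K$, let $q_{\lambda,K}$ be the polynomial of degree less than $d$ such that

$$q_{\lambda,K}(\alpha^2)=\frac{2/E_0(1/\alpha)-E_0(\alpha)}{\alpha^{2K}Q(\alpha)D_\lambda(\alpha)}\qquad\text{whenever }T_\lambda(\alpha)=0 .$$

It is real, by conjugation symmetry, and it depends continuously on $\lambda$. Since $\mathcal B$ is compact and all zeros have modulus greater than 1, its coefficients tend to 0 geometrically in $K$, uniformly in $\lambda$. Define

$$E_{\lambda,K}(w)=E_0(w)+Q(w)\,w^{2K}D_\lambda(w)\,q_{\lambda,K}(w^2).$$

This has the required form $A(w)+Q(w)h(w^2)$, and $E_{\lambda,K}\equiv E_0$. Differentiation costs only powers of $K$, so $E_{\lambda,K}\to E_0$ in $C^\infty$, uniformly on $\mathcal B$. For large $K$ we may therefore define $F_{\lambda,K}=F[E_{\lambda,K}]$, and $F_{\lambda,K}\to F_0$ in the same sense.

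By construction, $E_{\lambda,K}(\alpha)E_{\lambda,K}(1/\alpha)=2$ at every zero $\alpha$ of $T_\lambda$. Hence $F_{\lambda,K}(\alpha)F_{\lambda,K}(1/\alpha)=0$. The second factor is nonzero, so $T_\lambda$ divides $F_{\lambda,K}$. Consequently

$$O_{\lambda,K}=F_{\lambda,K}\,T_\lambda^*/T_\lambda$$

is a real Laurent polynomial with $|E_{\lambda,K}|^2+|O_{\lambda,K}|^2=2$ on $\mathbb T$. For large $K$ it is close to $O_0$ in $C^L$, for all $\lambda\in\mathcal B$.

*Step 4: matching the derivatives at 1.* For large $K$ let $U_{\lambda,K}=(F_{\lambda,K}/F_0)^{1/2}\in\mathcal R$, with the principal branch. It tends to 1 in $C^\infty$, uniformly on $\mathcal B$. Since $E_{\lambda,K}\equiv E_0$, we have $|U_{\lambda,K}|^4\equiv1$, and so $U_{\lambda,K}U_{\lambda,K}^*\equiv1$.

For large $K$, the continuous map
$$\lambda\longmapsto J\bigl(T\,(U_{\lambda,K}-1)\bigr)$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\lambda$. Writing $U=U_{\lambda,K}$, we then have $T_\lambda\equiv TU$. By (6.5),

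$$O_{\lambda,K}\equiv F_0U^2\,\frac{T^*U^*}{TU}=F_0\,\frac{T^*}{T}\,UU^*\equiv O_0 .$$

Take $E=E_{\lambda,K}$ and $O=O_{\lambda,K}$. ∎

**Proof of Theorem 3.2.** Put $B=B_L(H)$ and $Q(w)=wH(-w)$. We look for

$$G(z)=\tfrac12\bigl(E(z^2)+zO(z^2)\bigr),\qquad E(w)=H^*(w)+Q(w)h(w^2), \tag{6.6}$$

with $|E|^2+|O|^2=2$. The last condition is equivalent to $|G(z)|^2+|G(-z)|^2=1$. For any $h$, (2.1) gives

$$H(w)E(w)+H(-w)E(-w)=1. \tag{6.7}$$

*Step 1: a smooth solution.* The trigonometric polynomial $\Lambda(\theta)=H(e^{i\theta})Q(e^{i\theta})$ satisfies
$$\Lambda(\pi-\theta)=-\overline{\Lambda(\theta)},\qquad \Lambda(\pi/2)=i/2 .$$
The quotient $-\bar\Lambda/\Lambda$ extends across the real zeros of $\Lambda$ to a smooth unimodular function on $\mathbb R$. Let $\kappa$ be its smooth square root with $\kappa(\pi/2)=1$. Then $(\kappa\Lambda)^2=-|\Lambda|^2$, so $\kappa\Lambda$ is purely imaginary. Also $\kappa(\pi-\theta)=\overline{\kappa(\theta)}$, because the two sides have the same square and agree at $\pi/2$.

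Fix $0<\delta<\pi/4$ with $B^2\delta^L\le1$. Let $\chi:[0,\pi]\to[0,1]$ be smooth, symmetric about $\pi/2$, zero near the endpoints, and equal to 1 on $[\delta,\pi-\delta]$. The formula
$$h_0(e^{2i\theta})=\chi(\theta)\kappa(\theta),\qquad 0\le\theta\le\pi,$$
defines an element of $\mathcal R$. Put $E_0(w)=H^*(w)+Q(w)h_0(w^2)$. Then $E_0(1)=1$. The cross term in $|E_0|^2$ vanishes by the choice of $\kappa$, so for $|\theta|\le\pi$,

$$|E_0(e^{i\theta})|^2=1-y(\theta),\qquad y(\theta)=\bigl(1-\chi(|\theta|)^2\bigr)\,|H(-e^{i\theta})|^2 .$$

We have $y=0$ for $\delta\le|\theta|\le\pi-\delta$. For $|\theta|\le\delta$,
$$y(\theta)\le B^2|\sin(\theta/2)|^{2L}\le B^2\delta^L|\sin(\theta/4)|^L .$$
Thus

$$y(\theta)\le|\sin(\theta/4)|^L<1\qquad\text{for }|\theta|\le\pi-\delta. \tag{6.8}$$

On this interval we can write $E_0=\sqrt{1-y}\,e^{i\beta}$ with $\beta$ smooth and odd. Choose a smooth, odd, $2\pi$-periodic $\vartheta$ that equals $\beta(\theta)-\theta/2$ for $|\theta|\le\pi-2\delta$. Put $O_0=\sqrt{1+y}\,e^{i\vartheta}$ and
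$$G_0(z)=\tfrac12\bigl(E_0(z^2)+zO_0(z^2)\bigr).$$
Then $G_0(1)=1$ and $|G_0|\le1$. If $z=-e^{i\theta/2}$ with $|\theta|\le\pi-2\delta$, then (6.8) gives

$$|G_0(z)|=\tfrac12\bigl(\sqrt{1+y}-\sqrt{1-y}\bigr)\le y\le|\sin(\theta/4)|^L=\Bigl|\frac{1+z}{2}\Bigr|^L .$$

At all other points of $\mathbb T$ we have $|1+z|/2\ge\sin(\pi/4-\delta/2)$. Therefore
$$B_L(G_0)\le\sin(\pi/4-\delta/2)^{-L},$$
and this bound tends to $2^{L/2}$ as $\delta\to0$. By (3.3) we can fix $\delta$ so that $B\cdot B_L(G_0)<4^{L-r-1}$.

*Step 2: a finite filter.* Apply Lemma 6.1 with $A=H^*$, and define $G$ by (6.6). The difference $G-G_0$ vanishes to order $L$ at $z=\pm1$ and is arbitrarily small in $C^L$. By Taylor's formula, $B_L(G-G_0)$ is arbitrarily small. We thus obtain a filter $G$ of order $L$ with

$$B_L(H)B_L(G)=4^{L-\gamma}\qquad\text{for some }\gamma>r+1. \tag{6.9}$$

If $H$ is a coiflet filter, then $H^*\equiv1$ and $Q\equiv0$, so $E\equiv1$. Hence $G(z)=E(z^2)-G(-z)\equiv1$, and $G$ is a coiflet filter.

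*Step 3: smoothness.* Let $p_\nu(\xi)=\prod_{j=1}^\nu M(e^{-i\xi/4^j})$. Suppose that $1\le k\le\nu$ and $4^{k-1}\pi\le|\xi|\le4^k\pi$. Using $|M|\le1$, (6.9) and the product formula for cosines, we get

$$
\begin{aligned}
|p_\nu(\xi)|\le|p_k(\xi)|&\le4^{k(L-\gamma)}\left|\frac{\sin(\xi/2)}{4^k\sin(4^{-k}\xi/2)}\right|^L\\
&\le4^{k(L-\gamma)}\Bigl(\frac\pi{|\xi|}\Bigr)^L\le4^L\Bigl(\frac{\pi}{|\xi|}\Bigr)^{\gamma}.
\end{aligned}
$$

So the functions $p_\nu\mathbf 1_{[-4^\nu\pi,\,4^\nu\pi]}$ and their pointwise limit $\hat\phi_0$ are all bounded by $C(1+|\xi|)^{-\gamma}$. Since $\gamma>r+1$, we have $\phi_0\in C^r$. By (2.3), also $\phi_1\in C^r$.

*Step 4: exactness.* Since $G(z)+G(-z)=E(z^2)$, equation (6.7) gives $\sum_{l=0}^3M(i^lz)=1$. Condition (2.1) for $H$ and $G$ gives $\sum_{l=0}^3|M(i^lz)|^2=1$. Let $\mu$ be either $M$ or $|M|^2$, let $k\in\mathbb Z$, and put

$$I_\nu=\int_{-4^\nu\pi}^{4^\nu\pi}e^{ik\xi}\prod_{j=1}^\nu\mu(e^{-i\xi/4^j})\,d\xi .$$

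The integral is over a full period of the integrand, and every factor except the last has period $2\pi4^{\nu-1}$. Adding the contributions of the four quarters gives $I_\nu=I_{\nu-1}$. Hence $I_\nu=I_0=2\pi\delta_k$. By Step 3 and dominated convergence,

$$\frac1{2\pi}\int\hat\phi_0(\xi)e^{ik\xi}\,d\xi=\delta_k,\qquad \frac1{2\pi}\int|\hat\phi_0(\xi)|^2e^{ik\xi}\,d\xi=\delta_k .$$

The first identity says that $\phi_0$ is cardinal at offset 0. The second says that its translates are orthonormal.

Finally, for a Daubechies filter with $L\ge4r+2$, (2.2) gives $B_L(H)<2^{L-1}\le2^{3L/2-2r-2}$. ∎

**Proof of Proposition 3.1.** (a) Integer offsets are excluded by the theorem of Xia and Zhang (1993) stated in Section 1, since the Haar function is discontinuous.

Let $2\tau$ be odd. Shift the filter so that $c_0$ and $c_K$ are its first and last nonzero coefficients. Then $\phi$ vanishes outside $(0,K)$. Put $Z(z)=\sum_k\phi(k)z^k$. The two-scale equation and (1.3) give

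$$2H(z)Z(z)=\sum_k\phi(k/2)z^k=Z(z^2)+z^{2\tau}.$$

In particular $Z\ne0$. Let $l\ge1$ and $l'\le K-1$ be its lowest and highest exponents. The left side has nonzero terms of degrees $l<2l$ and $K+l'>2l'$. Neither occurs in $Z(z^2)$, and the single monomial $z^{2\tau}$ cannot supply both.

(b) Evaluating the first equation of (2.3) at the integers gives $c_{2k}=\delta_k$. So $H(z)=\frac12(1+zO(z^2))$ for some Laurent polynomial $O$, and (2.1) gives $OO^*=1$. An invertible Laurent polynomial is a monomial, and $O(1)=1$. ∎

**Proof of Theorem 3.3.** By (1.3), $\phi_{n,k}(x_l)=N^{1/2}\delta_{k-l}$ for $0\le k,l<N$. Together with orthonormality this proves (a). It follows that

$$N^{-1}\sum_k\bigl(Y_k-f(x_k)\bigr)^2=\|\hat f_n-f\|_2^2\qquad\text{for }f\in V_j,$$

which proves (b).

For (c), the integrated variance is
$$\sigma^2N^{-1}\sum_k\|P_j\phi_{n,k}\|_2^2=\sigma^2N^{-1}\dim V_j=\sigma^22^{j-n}.$$

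It remains to bound the bias. Both filters have order $L$, so $\hat\phi_0$ vanishes to order $L$ at every nonzero multiple of $2\pi$. For $0\le l<L$, the continuous periodic function $\sum_k(x-k-\tau)^l\phi_0(x-k)$ therefore has no nonconstant Fourier terms. Evaluating it at $x=\tau$ gives

$$\sum_k(x-k-\tau)^l\,\phi_0(x-k)=\delta_l. \tag{6.10}$$

For $0\le i\le n$ with $n-i$ even, put
$$\Pi_ig(x)=\sum_{k\in\mathbb Z}g\bigl(2^{-i}(k+\tau)\bigr)\,\phi_0(2^ix-k).$$
This function belongs to $V_i$, and $\mathbb E\hat f_n=\Pi_ng$. Expand $g$ about $x$ to degree $\lceil m\rceil-1<L$. By (6.10) and the compact support of $\phi_0$,
$$\|g-\Pi_ig\|_\infty\le C\,2^{-im}.$$

For $j\ge1$, choose $i\in\{j-1,j\}$ with $n-i$ even. Then

$$
\begin{aligned}
\|g-\mathbb E\hat g_j\|_2&\le\|g-P_jg\|_2+\|P_j(g-\Pi_ng)\|_2\\
&\le\|g-\Pi_ig\|_2+\|g-\Pi_ng\|_2\le C'\,2^{-jm}.
\end{aligned}
$$

For $j=0$ the same bound follows from $\|g-P_0g\|_2\le\|g\|_2$. ∎
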